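# Sharp Approximation Thresholds for Two-layer Models with Matching Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching losses turn the training of a two-layer ReLU network into a biconvex problem, which Ganapathiraman et al. (2018) relaxed into a completely positive (CP) program with a stated approximation factor of 4. We ask how well either problem can be solved in polynomial time, and give the *exact* answer in terms of a bound $s$ on the spectral norm of the data. For multi-output regression, unless P = NP, the threshold for the CP program is $2\sqrt{(1+s^2)/(2+s^2)}$. The unrelaxed problem has the same threshold up to $s=1$, where it branches off to $(3+s^2)/\sqrt{2(2+s^2)}$. Its optimal ratio is achieved by a network that computes an *affine* function. The lower bounds rest on a result about the CP cone itself: it is NP-hard to tell a CP matrix from a doubly nonnegative matrix to which no CP matrix is appreciably closer, in trace norm, than zero is.

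## 1. Introduction

Convex formulations offer a way to train latent models with global guarantees. For ReLU networks they lead naturally to completely positive matrices, because hidden activations are nonnegative. The CP cone is intractable, however, so what such a formulation delivers depends on how well it can be approximated.

One line of work keeps the ReLU equation exact. Sahiner et al. (2021) and Prakhya et al. (2025) expressed training with weight decay through CP matrices and proposed semidefinite (SDP) relaxations. Wang & Pilanci (2023) proved hardness at ratio $\sqrt{84/83}$ and obtained ratio $\sqrt{\pi/2}$ for negatively correlated classes, while Kim & Pilanci (2024) gave guarantees for random data. These upper and lower bounds do not meet.

A second line replaces the ReLU equation by a penalty between layers (Askari et al., 2018; Gu et al., 2020). Ganapathiraman et al. (2018) used the matching loss of Auer et al. (1996), derived a CP relaxation, and stated a factor-4 guarantee for solving it by conditional gradients. They left the quality of the relaxation itself open.

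Known hardness results do not say how far this can be improved. Membership in the CP cone is NP-hard, but the proof uses a tolerance that vanishes with the dimension (Dickinson & Gijben, 2014). Constant gaps for optimization over nonnegative vectors arise in quantum proof systems (Bassirian et al., 2024; Miyamoto, 2026). These concern optimizing over the cone, and do not give a constant gap for recognizing its members.

Our goal is to determine how much of the matching loss model, and of its relaxation, is accessible in polynomial time. We first put both into a common primal form and state their thresholds (§2). We achieve the thresholds by training with signed hidden units and splitting each unit in two (§3). We then prove that nothing better is possible, through an optimal hardness result for complete positivity (§4). As a consequence, the worst-case gap of the CP relaxation is of order $s$ for $s\ge1$.

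## 2. Matching Loss and its Relaxations

Let $X\in\mathbb R^{n\times t}$ and $Y\in\mathbb R^{m\times t}$ hold $t$ inputs and targets. A prime denotes transposition. We write $\|\cdot\|$, $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_{\rm tr}$ for the Frobenius, spectral and trace norms. The relation $\ge$ and the decomposition $Z=Z_+-Z_-$ into positive and negative parts are entrywise. The CP cone is $\mathcal T=\{\Phi'\Phi:\Phi\ge\mathbf 0\}$. A matrix $T$ is *doubly nonnegative* if $T\succeq\mathbf 0$ and $T\ge\mathbf 0$.

Let $\ell:\mathbb R^{m\times t}\to[0,\infty)$ be a convex loss, for example the squared loss $\frac12\|Z-Y\|^2$. The ReLU model with matching loss has optimal value

$$
\mathrm{NET}=\inf_{\Phi\ge\mathbf 0,W,U,\mathbf b}\ \tfrac12\|\Phi\|^2-\langle\Phi,WX\rangle+\tfrac12\|(WX)_+\|^2+\tfrac12\|W\|^2+\tfrac12\|U\|^2+\ell(U'\Phi+\mathbf{b1}'). \tag{1}
$$

Here $\Phi\in\mathbb R^{h\times t}$, $W\in\mathbb R^{h\times n}$, $U\in\mathbb R^{h\times m}$, and the width $h$ is unrestricted. The relaxation of Ganapathiraman et al. (2018, Eq. 6) is

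$$
\mathrm{CP}=\inf_{T\in\mathcal T}\ \sup_{R\mathbf 1=\mathbf 0,\,A\ge\mathbf 0}\ \tfrac12\big\langle T,\ I-(I-A)X'X(I-A')-AA'-R'R\big\rangle-\ell^*(R). \tag{2}
$$

To compare the two, introduce $V\in\mathbb R^{h\times t}$ and define

$$
\begin{aligned}
H(\Phi,V,W)&=\tfrac12\|\Phi\|^2-\langle\Phi,WX\rangle+\tfrac12\|V\|^2+\tfrac12\|W\|^2,\\
J&=H+\tfrac12\|U\|^2+\ell(U'\Phi+\mathbf{b1}').
\end{aligned}
$$

**Lemma 1.** *NET is the infimum of $J$ subject to $\Phi\ge\mathbf 0$ and $V\ge WX$. CP is the infimum of $J$ subject to $\Phi\ge\mathbf 0$ and*
$$\Phi'(V-WX)\ge\mathbf 0. \tag{3}$$

*Proof.* For NET the optimal $V$ is $(WX)_+$. For CP, fix $\Phi$ and attach a multiplier $A\ge\mathbf 0$ to (3). The function $H-\langle A,\Phi'(V-WX)\rangle$ is minimized at $V=\Phi A$ and $W=\Phi(I-A)X'$, with value
$$\tfrac12\|\Phi\|^2-\tfrac12\|\Phi(I-A)X'\|^2-\tfrac12\|\Phi A\|^2. \tag{4}$$
Strong duality holds for this feasible convex quadratic program. Since $\ell$ is finite, Fenchel duality turns the infimum over $(U,\mathbf b)$ into $\sup_{R\mathbf 1=\mathbf 0}\{-\frac12\|\Phi R'\|^2-\ell^*(R)\}$. The sum of the two parts is the objective of (2) at $T=\Phi'\Phi$. □

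Let SDP be the infimum of $J$ subject to (3) alone. Then $\mathrm{SDP}\le\mathrm{CP}\le\mathrm{NET}$.

**Lemma 2.** *If (3) holds and $\|\Phi X'\|^2\le\mu\|\Phi\|^2$ with $\mu\ge0$, then $2H\ge\|\Phi\|^2/(1+\mu)$.*

*Proof.* By weak duality $H$ is at least (4), whatever the signs in $\Phi$. Take $A=\frac{\mu}{1+\mu}I$. □

**The thresholds.** For $s>0$ define $\gamma_s(\mu)=(1+\mu)\big(1-\frac{\mu}{2+s^2}\big)$, and

$$
\rho_{\rm CP}(s)=\sqrt{2\gamma_s(s^2)}=2\sqrt{\frac{1+s^2}{2+s^2}},
$$

$$
\rho_{\rm NET}(s)=\max_{0\le\mu\le s^2}\sqrt{2\gamma_s(\mu)}=
\begin{cases}\rho_{\rm CP}(s)& s\le1,\\[2pt] \dfrac{3+s^2}{\sqrt{2(2+s^2)}}& s\ge1.\end{cases}
$$

The two cases arise because $\gamma_s$ peaks at $\mu=(1+s^2)/2$.

**Theorem 1.** *Fix $s>0$. Consider the squared loss and rational data with $\|X\|_{\rm sp}\le s$, where $n,m,t$ are part of the input. For $\star\in\{\mathrm{NET},\mathrm{CP}\}$:*

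1. *For every $\rho>\rho_\star(s)$, a solution within factor $\rho$ of $\star$ can be found in polynomial time.*
2. *For every $1\le\rho<\rho_\star(s)$, it is NP-hard to approximate the value $\star$ within factor $\rho$.*

| $s$ | $\to0$ | $0.5$ | $1$ | $2$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho_{\rm CP}$ | $\sqrt2$ | 1.49 | 1.63 | 1.83 | 1.99 | $2$ |
| $\rho_{\rm NET}$ | $\sqrt2$ | 1.49 | 1.63 | 2.02 | 7.21 | $\sim s/\sqrt2$ |

*Table 1. The two approximation thresholds.*

Using the regularizer $\frac\lambda2\|W\|^2$ is equivalent to replacing $X$ by $X/\sqrt\lambda$. Thus $s$ also measures the strength of the matching loss relative to weight decay.

## 3. Optimization by Sign Splitting

Given $(\Phi,V,W,U)$ with arbitrary signs, its *split* is

$$
\tilde\Phi=\begin{pmatrix}\Phi_+\\ \Phi_-\end{pmatrix},\quad
\tilde V=\begin{pmatrix}V_+\\ V_-\end{pmatrix},\quad
\tilde W=\begin{pmatrix}W\\ -W\end{pmatrix},\quad
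\tilde U=\begin{pmatrix}U\\ -U\end{pmatrix}.
$$

Splitting preserves $\|\Phi\|$, $\|V\|$, $\Phi'W$ and $U'\Phi$. So the objective value of the split is
$$J_2=H_2+\|U\|^2+\ell(U'\Phi+\mathbf{b1}'),\qquad\text{where } H_2=H+\tfrac12\|W\|^2 .$$
If $V=WX$, then $\tilde V\ge\tilde WX$ and the split is feasible for NET. If (3) holds, the split is feasible for CP, because
$$\tilde\Phi'\tilde V=\Phi_+'V_++\Phi_-'V_-\ \ge\ \Phi'V\ \ge\ \Phi'WX=\tilde\Phi'\tilde WX .$$

> **Algorithm 1: Sign splitting**
> 1. Minimize $J_2$, subject to (3) for CP, or subject to $V=WX$ for NET.
> 2. Return the split of the solution, with the same $\mathbf b$.

The algorithm does not need to know $s$. For NET it returns the predictor $\tilde U'(\tilde W\mathbf x)_++\mathbf b=U'W\mathbf x+\mathbf b$, which is affine.

**Theorem 2.** *Let $\|X\|_{\rm sp}\le s$. For every loss $\ell$ as in §2 and $\star\in\{\mathrm{NET},\mathrm{CP}\}$, the optimal value in step 1 is at most $\rho_\star(s)\cdot\mathrm{SDP}$.*

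*Proof.* Take any point satisfying (3), with hidden cost $H$. Suppose we find $(V^\circ,W^\circ)$, feasible in step 1 with the same $\Phi$, such that
$$H_2(\Phi,V^\circ,W^\circ)\le\gamma H,\qquad \gamma:=\rho_\star(s)^2/2. \tag{5}$$
Multiply $(\Phi,V^\circ,W^\circ)$ by $\kappa$ and divide $U$ by $\kappa$, where $\kappa^2=\sqrt{2/\gamma}$. Feasibility and the loss are unchanged, and
$$J_2\le\sqrt{2\gamma}\,\big(H+\tfrac12\|U\|^2\big)+\ell\le\rho_\star(s)J .$$
It remains to establish (5).

*The case NET.* Write $\|\Phi X'\|^2=\mu\|\Phi\|^2$ with $\mu\in[0,s^2]$. Set $W^\circ=\Phi X'/(2+s^2)$ and $V^\circ=W^\circ X$. Then
$$
2H_2\le\|\Phi\|^2-2\langle\Phi X',W^\circ\rangle+(2+s^2)\|W^\circ\|^2=\Big(1-\frac{\mu}{2+s^2}\Big)\|\Phi\|^2\le2\gamma_s(\mu)H,
$$
where the last step is Lemma 2.

*The case CP.* We may assume $\|V\|\le\|WX\|\le s\|W\|$, since otherwise replacing $V$ by $WX$ decreases $H$. Let $\tau=(1+s^2)/(2+s^2)$, so that $\gamma=2\tau$ and $s^{-2}=(1-\tau)/(2\tau-1)$. Set $(V^\circ,W^\circ)=\tau(V,W)$. The trace of (3) gives $\langle\Phi,WX\rangle\le\langle\Phi,V\rangle$. Therefore
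$$
\begin{aligned}
2\gamma H-2H_2&=(2\tau-1)\|\Phi\|^2-2\tau\langle\Phi,WX\rangle+\tau(2-\tau)\|V\|^2+2\tau(1-\tau)\|W\|^2\\
&\ge(2\tau-1)\|\Phi\|^2-2\tau\langle\Phi,V\rangle+\frac{\tau^2}{2\tau-1}\|V\|^2\\
&=\frac{\|(2\tau-1)\Phi-\tau V\|^2}{2\tau-1}\ \ge\ 0. \qquad\square
\end{aligned}
$$

**Computational complexity.** Step 1 is a convex program in $\mathbf b$ and the Gram matrix of $(\Phi,V,W,U)$, with linear and semidefinite constraints. For NET we eliminate $V$, and the identity is strictly feasible. For CP a strictly feasible Gram matrix is $I+\mathbf{ee}'$, where $\mathbf e$ indicates the columns of $\Phi$ and $V$.

Under the squared loss, Lemma 2 and the inequality $2H\ge\|\Phi-V\|^2+\|W\|^2$ give explicit bounds on the sublevel sets. The ellipsoid method therefore finds a feasible rational point with additive error $\delta$ in time polynomial in the input size and $\log(1/\delta)$ (Grötschel et al., 1988). To factor it rationally, compute an $LDL'$ decomposition and write each pivot as a sum of polynomially many rational squares.

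Finally, Lemma 2 gives $H+\frac12\|U\|^2\ge\|U'\Phi\|/\sqrt{1+s^2}$. Apart from the trivial case in which all targets coincide, the optimum is thus at least $2^{-\mathrm{poly}(\text{input size})}$, so the additive error can be made multiplicative. This proves part 1 of Theorem 1.

## 4. Hardness of Approximation

### 4.1. Complete positivity at the largest possible gap

Call a subspace *$\epsilon$-balanced* if each of its vectors $\mathbf z$ satisfies
$$\tfrac{1-\epsilon}2\|\mathbf z\|^2\le\|\mathbf z_+\|^2\le\tfrac{1+\epsilon}2\|\mathbf z\|^2 .$$
In dimension $d$, let $\Pi=\mathbf{11}'/d$ and $C=I-\Pi$. Our lower bounds all follow from the next theorem, which is proved in Appendix A.

**Theorem 3.** *Fix an integer $q\ge2$ and $\epsilon\in(0,1)$. From a 3-CNF formula one can compute in polynomial time a rational $d\times d$ matrix $T$ such that:*

- *(a) $T$ is doubly nonnegative, $\operatorname{tr}T=d/q$, and $\mathbf 1'T\mathbf 1=d^2/q^2$.*
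- *(b) If the formula is satisfiable, then $T\in\mathcal T$.*
- *(c) If it is unsatisfiable, then the range of $CTC$ is $\epsilon$-balanced.*

The difficulty in (b) is that a nonnegative factorization encodes satisfying assignments, while $T$ must be written down without knowing any. We therefore randomize the assignments until their relevant second moments no longer depend on the witness. This is the idea of two-prover zero knowledge (Dwork et al., 1992), and Broadbent & Grilo (2020) used similar simulation to prove hardness of a marginal consistency problem.

For (c) we follow the scheme of a constraint subspace composed with a central limit gadget (Guruswami et al., 2016; Briët et al., 2017). We need control of *every* vector in the subspace, including those concentrated on few constraints. We obtain it by combining smooth repetition (Khot, 2002) with the tensorization over nonnegative vectors of Dinur & Steurer (2014).

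Let $P$ be the orthogonal projector onto the range of $CTC$. It is rational and computable in polynomial time. Since $P=CPC$, part (a) gives
$$P\mathbf 1=\mathbf 0,\qquad \operatorname{tr}(\Pi T)=\tfrac1q\operatorname{tr}T,\qquad\operatorname{tr}(PT)=\operatorname{tr}(CT)=\big(1-\tfrac1q\big)\operatorname{tr}T. \tag{6}$$
Put $\beta=(1+\epsilon)/2$. In case (c), every $\boldsymbol\phi\ge\mathbf 0$ satisfies $\|P\boldsymbol\phi\|^2\le\langle\boldsymbol\phi,(P\boldsymbol\phi)_+\rangle\le\sqrt\beta\,\|\boldsymbol\phi\|\|P\boldsymbol\phi\|$, and hence
$$\|P\boldsymbol\phi\|^2\le\beta\|\boldsymbol\phi\|^2. \tag{7}$$

**Corollary 1.** *For every $\delta\in(0,1)$, given a nonzero doubly nonnegative matrix $T$, it is NP-hard to distinguish $T\in\mathcal T$ from*
$$\min_{\hat T\in\mathcal T}\|T-\hat T\|_{\rm tr}\ge(1-\delta)\|T\|_{\rm tr}.$$

*Proof.* The matrix $Z=P/\beta-I$ has spectral norm at most one. In case (c), (7) gives $\langle Z,\hat T\rangle\le0$ for all $\hat T\in\mathcal T$. So $\|T-\hat T\|_{\rm tr}\ge\langle Z,T\rangle=\big(\frac{1-1/q}{\beta}-1\big)\operatorname{tr}T$. Take $q$ large and $\epsilon$ small. □

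The gap is optimal, since $\hat T=\mathbf 0$ is always available. Even when an exact nonnegative factorization is promised, it is NP-hard to find one, of any width, whose trace-norm error beats that of the zero matrix by a constant factor.

### 4.2. From complete positivity to training

Fix a rational vector $\mathbf a=(a_1,a_2)'$ with $a_1\ge0\ge a_2$ and $\|\mathbf a\|\le s$. Use the squared loss on the $t=2d$ examples
$$X=(a_1P,\ a_2P),\qquad Y=q^2\,(T,\ \mathbf 0).$$
Then $\|X\|_{\rm sp}\le s$. The second half of the data reflects the first and asks for zero output, which a rectifier provides at almost no cost when $T\in\mathcal T$. Let $B=q^2\operatorname{tr}T=qd$.

**Lemma 3.** *We have $\mathrm{SDP}\le B\sqrt{\frac1{1+a_1^2}+\frac{2+s^2}q}$. If $T\in\mathcal T$, the same bound holds for NET, and hence for CP.*

*Proof.* Write $T=\Xi'\Xi$, with $\Xi\ge\mathbf 0$ if $T\in\mathcal T$. Let $\alpha=a_1/(1+a_1^2)$ and set
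$$\Phi=(\Xi,\mathbf 0),\quad W=\alpha\,\Xi C,\quad V=\alpha\,(a_1\Xi,\,-a_2\Xi\Pi),\quad U=q^2\Xi,\quad\mathbf b=\mathbf 0 .$$
Since $\Xi CP=\Xi C$, we have $V-WX=\alpha\,\Xi\,(a_1\Pi,-a_2I)$. So (3) follows from $T\ge\mathbf 0$, and the point is feasible for NET when $\Xi\ge\mathbf 0$. The loss vanishes because $U'\Phi=Y$. By (6),
$$
\frac{2H}{\operatorname{tr}T}=1-2\alpha a_1\big(1-\tfrac1q\big)+\alpha^2\big(a_1^2+\tfrac{a_2^2}q\big)+\alpha^2\big(1-\tfrac1q\big)\le\frac1{1+a_1^2}+\frac{2+s^2}q .
$$
Multiplying $(\Phi,V,W)$ by $\kappa$ and dividing $U$ by $\kappa$, with the best $\kappa$, gives $J=\sqrt{2H}\,\|U\|$. Since $\|U\|=q^2\sqrt{\operatorname{tr}T}$, the bound follows. □

**Lemma 4.** *Let $\mathbf r\in\mathbb R^2$ satisfy*
$$\tfrac12\|\mathbf r\|^2+\tfrac14(\mathbf a'\mathbf r)^2<1. \tag{8}$$
*If $\epsilon$ is small enough in terms of $\mathbf a$ and $\mathbf r$, then in case (c),*
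$$\mathrm{NET}\ge B\big(r_1(1-\tfrac1q)-\tfrac1q\big).$$
*If $a_2=r_2=0$, the same bound holds for CP.*

*Proof.* Let $R=(r_1P,r_2P)$. Using $\frac12\|Z-Y\|^2\ge\langle R,Y-Z\rangle-\frac12\|R\|^2$ and $R\mathbf 1=\mathbf 0$, we get
$$J\ge\langle R,Y\rangle-\tfrac12\|R\|^2+E,\qquad E:=H+\tfrac12\|U\|^2-\langle UR,\Phi\rangle .$$
By (6), $\langle R,Y\rangle=Br_1(1-1/q)$. By (8), $\frac12\|R\|^2\le d=B/q$. It suffices to show $E\ge0$.

For NET, minimizing over $\Phi\ge\mathbf 0$ and $V\ge WX$ gives
$$2E\ge\|W\|^2+\|U\|^2+\|(WX)_+\|^2-\|(WX+UR)_+\|^2 .$$
Each half of each row of $WX$ and of $WX+UR$ lies in the range of $P$, which is $\epsilon$-balanced. Hence
$$2E\ge(1-\epsilon\|\mathbf a\|^2)\|WP\|^2-2\beta(\mathbf a'\mathbf r)\langle WP,UP\rangle+(1-\beta\|\mathbf r\|^2)\|UP\|^2 .$$
At $\epsilon=0$, the $2\times2$ coefficient matrix of this form is positive definite by (8). It remains so for small $\epsilon$.

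For CP with $a_2=r_2=0$, apply (7) to the first half of each row of $\Phi$. This gives $\|\Phi X'\|^2\le\beta a_1^2\|\Phi\|^2$ and $\|\Phi R'\|^2\le\beta r_1^2\|\Phi\|^2$. By Lemma 2,
$$2E\ge\frac{\|\Phi\|^2}{1+\beta a_1^2}-2\sqrt\beta\,|r_1|\,\|\Phi\|\|U\|+\|U\|^2 .$$
This is nonnegative when $\beta r_1^2(1+\beta a_1^2)<1$. At $\epsilon=0$ that condition is (8), so it holds for small $\epsilon$. □

*Proof of Theorem 1, part 2.* We have
$$\big(\tfrac12I+\tfrac14\mathbf{aa}'\big)^{-1}=2\Big(I-\frac{\mathbf{aa}'}{2+\|\mathbf a\|^2}\Big).$$
Take $\mathbf r$ proportional to the first column of this matrix. Subject to (8), $r_1$ can then be made arbitrarily close to $\sqrt{2(1-a_1^2/(2+\|\mathbf a\|^2))}$, and $r_2=0$ whenever $a_2=0$. For large $q$, the ratio of the bound in Lemma 4 to the bound in Lemma 3 is therefore arbitrarily close to
$$\sqrt{2(1+a_1^2)\Big(1-\frac{a_1^2}{2+\|\mathbf a\|^2}\Big)} .$$
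For CP, let $\mathbf a$ approach $(s,0)'$ with $a_2=0$. For NET, let it approach $(\sqrt\mu,-\sqrt{s^2-\mu})'$, where $\mu$ maximizes $\gamma_s$ on $[0,s^2]$. The limits are $\rho_{\rm CP}(s)$ and $\rho_{\rm NET}(s)$. All of $\mathbf a,\mathbf r,q,\epsilon$ depend only on $s$ and $\rho$, so a $\rho$-approximation would decide satisfiability in polynomial time. □

### 4.3. Tightness of the relaxations

The same instances give gaps that need no complexity assumption.

**Corollary 2.** *Over squared-loss instances with $\|X\|_{\rm sp}\le s$ and $\mathrm{SDP}>0$,*
$$
\sup\frac{\rm CP}{\rm SDP}=\rho_{\rm CP}(s),\qquad
\sup\frac{\rm NET}{\rm SDP}=\rho_{\rm NET}(s),\qquad
\frac{\rho_{\rm NET}(s)}{\rho_{\rm CP}(s)}\le\sup\frac{\rm NET}{\rm CP}\le\rho_{\rm NET}(s).
$$

*Proof.* Theorem 2 bounds the first two suprema from above. For the lower bounds, run the preceding proof on a fixed unsatisfiable formula, and use the SDP bound of Lemma 3. The last claim then follows from $\mathrm{SDP}\le\mathrm{CP}\le\rho_{\rm CP}(s)\,\mathrm{SDP}$. □

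Complete positivity thus improves on the semidefinite bound by less than a factor of two, while the gap to the network objective can grow linearly in $s$. The worst-case gap exceeds one for every $s>1$, although (1) already allows unlimited width. Its source is the substitution $\Lambda=\Phi A$, $A\ge\mathbf 0$, in the derivation of (2). This confines a nonnegative dual variable $\Lambda$ to the cone generated by the columns of $\Phi$, and thereby weakens $V\ge WX$ to (3).

## 5. Conclusions and Future Work

We determined the approximation thresholds of the two-layer ReLU model with matching loss and of its CP relaxation. Sign splitting achieves both, and they separate exactly at $s=1$. The guarantee of Theorem 2 holds for all nonnegative convex losses, whereas the lower bounds use the squared loss and a growing number of outputs. The thresholds for binary classification and for other transfer functions remain open, as does the exact worst-case value of NET/CP, which we located within a factor of two.

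## A. Proof for Theorem 3

We use the PCP theorem in the following form (see Håstad, 2001). There are an absolute constant $\eta\in(0,1)$ and a polynomial-time transformation of 3-CNF formulas, producing three distinct variables in each clause, with two properties. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least an $\eta$ fraction of the new clauses. We apply this transformation first.

### A.1. Tests with known second moments

Write each variable as a sum over $\mathbb F_2$ of four bits, called its *shares*. A clause is satisfied exactly when a product $(x+c_1)(y+c_2)(z+c_3)$ vanishes, for suitable constants $c_k\in\mathbb F_2$. Group each constant with the first share and expand. The product becomes a sum of 64 terms, each depending on one share of each of the three variables.

Following Tseitin (1968), we check this sum on a graph. Place the 64 terms on the vertices of the prism over a 32-cycle, which is simple, cubic and 3-edge-connected. Each clause gets its own copy, with a fresh bit on every edge. Each vertex carries a *test*, which requires its three edge bits to sum to its term. The graph is connected, so for given shares the tests of a clause can all be passed if and only if the terms sum to zero, that is, if and only if the clause is satisfied.

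Let $\mathcal V$ be the set of tests, and identify a test $v$ with its set of six bits. Let $L_v$ be the set of its 32 passing assignments, called *labels*. Let $\mathcal B_v$ consist of the 32 subsets of $v$ containing at most one edge bit, and put $\mathcal B=\bigcup_v\mathcal B_v$. For a set $S$ of bits, let $\chi_S$ be $-1$ raised to the sum of those bits.

Under a uniform label of $v$, the three shares and any two edge bits are independent and uniform. Hence
$$\sum_{i\in L_v}\chi_S(i)\chi_{S'}(i)=32\cdot\mathbb 1[S=S']\qquad(S,S'\in\mathcal B_v). \tag{9}$$
The matrix $(\chi_S(i))$ is square, so also
$$\sum_{S\in\mathcal B_v}\chi_S(i)\chi_S(j)=32\cdot\mathbb 1[i=j]\qquad(i,j\in L_v). \tag{10}$$

We represent labels by vectors of characters, as in Schoenebeck (2008). Define $M$, with rows indexed by pairs $(v,i)$ and columns indexed by $\mathcal B$, by
$$M_{(v,i),S}=\tfrac1{32}\,\chi_S(i)\,\mathbb 1[S\in\mathcal B_v].$$
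The rows with a given $v$ form a *block*. By (9), the rows of each block sum to the unit vector indexed by $\emptyset$. For $i\in L_v$ and $j\in L_w$, write $i\sim j$ if they agree on $v\cap w$.

**Lemma 5.** *The matrix $MM'$ is entrywise nonnegative, with diagonal blocks $I/32$. If the formula is satisfiable, then $MM'$ is completely positive.*

*Proof.* The diagonal blocks are given by (10). Distinct tests $v,w$ have at most one edge in common, so $\mathcal B_v\cap\mathcal B_w$ consists of all subsets of $v\cap w$. The corresponding entries of $MM'$ equal $32^{-2}\,2^{|v\cap w|}\,\mathbb 1[i\sim j]\ge0$.

Now fix a satisfying assignment. Choose shares for it uniformly at random, and then choose the edge bits uniformly among those passing all tests. Call the result $\sigma$, and let $\boldsymbol\chi=(\chi_S(\sigma))_{S\in\mathcal B}$. We claim that $\mathbb E\boldsymbol\chi\boldsymbol\chi'=I$.

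For distinct $S,S'\in\mathcal B$, the nonempty set $S\triangle S'$ contains at most two edge bits and at most two shares of each variable.

- If it contains an edge, then by 3-edge-connectivity some cycle meets $S\triangle S'$ in exactly that edge. Flipping the bits on this cycle preserves the law of $\sigma$ and negates $\chi_{S\triangle S'}$.
- Otherwise it contains one share of some variable and omits another. Flipping both preserves the law of the shares and negates $\chi_{S\triangle S'}$.

This proves the claim, so $MM'=\mathbb E(M\boldsymbol\chi)(M\boldsymbol\chi)'$. By (10), $(M\boldsymbol\chi)_{(v,i)}=\mathbb 1[i=\sigma|_v]\ge0$. □

### A.2. Unsatisfiable formulas force spread vectors

Throughout this subsection the formula is unsatisfiable. Every assignment of the bits then fails at least an $\eta/64$ fraction of the tests.

Define a random step from a test $v$ to a test $w$ as follows. With probability $1/2$, choose $w$ uniformly. Otherwise choose a uniform bit of $v$, and then a uniform test $w$ containing that bit. The transition matrix $Q$ is symmetric, because every test has six bits. Define
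$$K_{(v,i),(w,j)}=Q_{vw}\,\mathbb 1[i\sim j],\qquad(\Sigma\mathbf g)_v=\sum_{i\in L_v}g_{v,i}.$$

**Lemma 6.** *There is an absolute constant $c\in(0,\frac12)$ such that $\mathbf g'K\mathbf g\le(1-c)\|\Sigma\mathbf g\|^2$ for all $\mathbf g\ge\mathbf 0$.*

*Proof.* Let $\boldsymbol\xi=\Sigma\mathbf g$. Choose labels $i_v$ independently, with probabilities $g_{v,i}/\xi_v$ (arbitrarily if $\xi_v=0$). Then $\sum_{i\sim j}g_{v,i}g_{w,j}\le\xi_v\xi_w\Pr[i_v\sim i_w]$, with equality for $v\ne w$. So it suffices to prove, for each fixed labeling, that
$$\Delta:=\mathbb E\xi_v^2-\mathbb E\big[\xi_v\xi_w\mathbb 1[i_v\sim i_w]\big]\ \ge\ c\,\mathbb E\xi_v^2,$$
where $v$ is uniform and $w$ is one step from $v$.

Give each bit its majority value among the labels of the tests containing it. If this assignment fails a test $v$, it differs from $i_v$ in at least one of six bits. So for a uniform bit $u$ of a uniform test $v$, the label $i_v$ is in the minority at $u$ with probability at least $\eta/384$. If the minority fraction at $u$ is $p\le\frac12$, two independent tests containing $u$ disagree there with probability $2p(1-p)\ge p$. Therefore
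$$\Pr[i_v\not\sim i_w]\ge c_0:=\eta/768 .$$

By symmetry of the pair $(v,w)$,
$$\Delta=\tfrac12\mathbb E\big[(\xi_v-\xi_w)^2\mathbb 1[i_v\sim i_w]\big]+\tfrac12\mathbb E\big[(\xi_v^2+\xi_w^2)\mathbb 1[i_v\not\sim i_w]\big].$$
Thus $\Delta\ge\mathbb E[\xi_v^2\mathbb 1[i_v\not\sim i_w]]$. Since $\boldsymbol\xi\ge\mathbf 0$ and half of the steps are uniform, also $\Delta\ge\frac12\mathbb E(\xi_v-\xi_w)^2\ge\frac12\operatorname{Var}\xi_v$. Writing $\bar\xi=\mathbb E\xi_v$, we obtain
$$c_0\bar\xi^2\le\mathbb E\big[\big(2\xi_v^2+2(\xi_v-\bar\xi)^2\big)\mathbb 1[i_v\not\sim i_w]\big]\le6\Delta .$$
Hence $\mathbb E\xi_v^2\le(6/c_0+2)\Delta\le8\Delta/c_0$. Take $c=c_0/8$. □

The rows of $M^{\otimes N}$ fall into blocks indexed by $\mathbf v\in\mathcal V^N$, with label sets $L_{\mathbf v}=\prod_kL_{v_k}$. Let $\mathbf p_{\mathbf v}$ denote block $\mathbf v$ of a vector $\mathbf p$.

**Lemma 7.** *There is a sequence $\delta_N\to0$, independent of the formula, such that every $\mathbf p$ in the range of $M^{\otimes N}$ satisfies*
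$$\sum_{\mathbf v}\|\mathbf p_{\mathbf v}\|_\infty^2\le\delta_N^2\|\mathbf p\|^2 .$$

*Proof.* Let $D$ be the symmetric block-diagonal matrix with
$$D_{(v,i),(v,j)}=\sum_wQ_{vw}\,\mathbb 1[i\text{ and }j\text{ agree on }v\cap w].$$
Its entries lie in $[0,1]$, and its diagonal entries equal one.

We first show that $KM=DM$. Fix $(v,i)$ and $S$, and compare the coefficients of $Q_{vw}$ on the two sides. For $w=v$, both equal $M_{(v,i),S}$. For $w\ne v$, the indicator of agreeing with $i$ on $v\cap w$ is $2^{-|v\cap w|}\sum_{S'\subseteq v\cap w}\chi_{S'}(i)\chi_{S'}$. Applying (9) in $L_w$ and in $L_v$ respectively, both coefficients equal $2^{-|v\cap w|}\chi_S(i)\,\mathbb 1[S\subseteq v\cap w]$.

Let $\theta=N^{-2/3}$, $K_\theta=(1-\theta)I+\theta K$ and $D_\theta=(1-\theta)I+\theta D$. It follows that
$$K_\theta^{\otimes N}\mathbf p=D_\theta^{\otimes N}\mathbf p. \tag{11}$$

The matrix $K$ is symmetric and nonnegative with row sums at most 32, so $\|K\|_{\rm sp}\le32$. For $\mathbf g\ge\mathbf 0$ we have $\|\mathbf g\|\le\|\Sigma\mathbf g\|$, and Lemma 6 gives
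$$\|K_\theta\mathbf g\|^2\le\big[(1-\theta)^2+2\theta(1-\theta)(1-c)+1024\,\theta^2\big]\|\Sigma\mathbf g\|^2\le\lambda\|\Sigma\mathbf g\|^2,$$
where $\lambda=1-2c\theta+1024\,\theta^2$. Both $K_\theta$ and $\Sigma$ preserve nonnegativity. We may therefore replace $K_\theta$ by $\Sigma$ in one tensor factor at a time, applying this inequality to every fiber. This yields
$$\|K_\theta^{\otimes N}\mathbf g\|\le\lambda^{N/2}\|\Sigma^{\otimes N}\mathbf g\|\qquad(\mathbf g\ge\mathbf 0). \tag{12}$$

Obtain $\mathbf f$ from $\mathbf p$ by keeping one entry of largest magnitude in each block and zeroing the rest. Then $\|\Sigma^{\otimes N}|\mathbf f|\|=\|\mathbf f\|$. Since $|K_\theta^{\otimes N}\mathbf f|\le K_\theta^{\otimes N}|\mathbf f|$ entrywise, (12) gives $\|K_\theta^{\otimes N}\mathbf f\|\le\lambda^{N/2}\|\mathbf f\|$.

Each column of $D_\theta^{\otimes N}$ is supported in its own block, has diagonal entry one, and has squared norm at most $(1+31\theta^2)^N$. Hence
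$$\|(I-D_\theta^{\otimes N})\mathbf f\|^2\le\big((1+31\theta^2)^N-1\big)\|\mathbf f\|^2 .$$
By (11) and symmetry of the matrices,
$$\|\mathbf f\|^2=\langle\mathbf f,\mathbf p\rangle=\big\langle K_\theta^{\otimes N}\mathbf f+(I-D_\theta^{\otimes N})\mathbf f,\ \mathbf p\big\rangle\le\delta_N\|\mathbf f\|\|\mathbf p\|,$$
where $\delta_N=\lambda^{N/2}+\sqrt{(1+31\theta^2)^N-1}$. This tends to zero because $N\theta\to\infty$ and $N\theta^2\to0$. □

### A.3. The matrix $T$

Fix $N$ with $q\delta_N\le\epsilon^{3/2}$. Define a zero-one matrix $G$ whose rows are indexed by all pairs $(\mathbf v,\omega)$, with $\mathbf v\in\mathcal V^N$ and $\omega:L_{\mathbf v}\to\{1,\dots,q\}$, by
$$(G\mathbf p)_{(\mathbf v,\omega)}=\sum_{i\in L_{\mathbf v}}\mathbb 1[\omega(i)=1]\,p_{\mathbf v,i}.$$
Set $\Psi=GM^{\otimes N}$ and $T=\Psi\Psi'=G(MM')^{\otimes N}G'$. The order $d=|\mathcal V|^Nq^{32^N}$ is polynomial in the size of the formula, since $N$ and $q$ are constants.

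**Part (a).** By Lemma 5, $T$ is doubly nonnegative. Its diagonal entry at $(\mathbf v,\omega)$ is $32^{-N}|\omega^{-1}(1)|$, which averages to $1/q$. The rows in each block of $M^{\otimes N}$ sum to the same unit vector, so $\mathbf 1'\Psi$ is $d/q$ times that vector. Thus $\mathbf 1'T\mathbf 1=d^2/q^2$.

**Part (b).** By Lemma 5, $MM'=\Xi'\Xi$ for some $\Xi\ge\mathbf 0$. Then $\Xi^{\otimes N}G'$ is a nonnegative factor of $T$.

**Part (c).** A vector in the range of $CTC$ has the form $\mathbf z=CG\mathbf p$, with $\mathbf p$ in the range of $M^{\otimes N}$. All blocks of $\mathbf p$ have the same sum, and the mean entry of $G\mathbf p$ is $1/q$ times this sum. Therefore
$$z_{(\mathbf v,\omega)}=Z_{\mathbf v}(\omega):=\sum_ip_{\mathbf v,i}\,\zeta_i,\qquad\zeta_i=\mathbb 1[\omega(i)=1]-\tfrac1q .$$
For uniform $\omega$, the $\zeta_i$ are independent, centered and bounded by one in magnitude, with variance $(q-1)/q^2\ge q^{-2}$. Put $\varsigma_{\mathbf v}^2=\mathbb EZ_{\mathbf v}^2$, so that $\|\mathbf p\|^2\le q^2\sum_{\mathbf v}\varsigma_{\mathbf v}^2$. Since $x|x|=x_+^2-x_-^2$, it remains to prove
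$$\sum_{\mathbf v}\big|\mathbb E\,Z_{\mathbf v}|Z_{\mathbf v}|\big|\le\epsilon\sum_{\mathbf v}\varsigma_{\mathbf v}^2. \tag{13}$$

We use Lindeberg's replacement method. For $\kappa>0$, the odd function $\psi(x)=x\sqrt{x^2+\kappa^2}$ satisfies
$$\big|\psi(x)-x|x|\big|\le\frac{\kappa^2}2,\qquad|\psi'''(x)|=\frac{3\kappa^4}{(x^2+\kappa^2)^{5/2}}\le\frac3\kappa .$$
Replace each $\zeta_i$ by $-\zeta_i$ in turn. The first two moments agree, so by Taylor's theorem each replacement changes the expectation of $\psi$ by at most $\kappa^{-1}\mathbb E|p_{\mathbf v,i}\zeta_i|^3$. After all replacements the expectation has changed sign. Hence
$$2|\mathbb E\psi(Z_{\mathbf v})|\le\|\mathbf p_{\mathbf v}\|_\infty\,\varsigma_{\mathbf v}^2/\kappa .$$
Blocks with $\varsigma_{\mathbf v}=0$ contribute nothing to (13). For the others, take $\kappa=\sqrt\epsilon\,\varsigma_{\mathbf v}$ to obtain
$$\big|\mathbb E\,Z_{\mathbf v}|Z_{\mathbf v}|\big|\le\frac\epsilon2\varsigma_{\mathbf v}^2+\frac{\|\mathbf p_{\mathbf v}\|_\infty\,\varsigma_{\mathbf v}}{2\sqrt\epsilon}.$$
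By Cauchy–Schwarz and Lemma 7,
$$\sum_{\mathbf v}\|\mathbf p_{\mathbf v}\|_\infty\,\varsigma_{\mathbf v}\le\delta_N\|\mathbf p\|\Big(\sum_{\mathbf v}\varsigma_{\mathbf v}^2\Big)^{1/2}\le q\delta_N\sum_{\mathbf v}\varsigma_{\mathbf v}^2\le\epsilon^{3/2}\sum_{\mathbf v}\varsigma_{\mathbf v}^2 .$$
Summing over the blocks gives (13), and completes the proof of Theorem 3. □
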